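# EdgeProbe: Near-Optimal Calibration Subspaces from Random Edges of the Activation Hull

Claude

*Autonomous unpublished manuscript*

## Abstract

ThinQuant selects activations that are extreme along random Gaussian directions, learns a rotation on their span, and completes the rotation at random. We ask whether this span is a good subspace. The error caused by the completion is governed by the Gaussian width of the activation hull after the span is projected out. We therefore compare this width with the smallest width $\mathrm{opt}_k$ left by any $k$-dimensional subspace.

For $N$ activations and $\nu=\min\{k,\log 2N\}$, we determine the worst-case number of probes needed to bring the excess over $\mathrm{opt}_k$ below half of the initial width. It is $e^{\Theta(\nu)}$ for independent Gaussian probes, and $\Theta(k\nu/\log k)$ if the selected span is projected out after each probe. It drops to $\Theta(k)$, the best possible, if each probe is also confined to a random hyperplane, so that it returns an *edge* of the hull instead of a vertex. We call this rule EdgeProbe. After a standard warm start, it reaches expected width $(1+\varepsilon)\,\mathrm{opt}_k$ with $O(k/\varepsilon+k\log\log k)$ activations, independently of $N$ and the dimension. The term $k/\varepsilon$ is necessary for every selection rule.

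## 1 Introduction

Low-bit quantization of large language models is limited by a few large activation coordinates. An orthogonal change of basis can spread these out without changing the function that the network computes [1, 2]. Given activations $X=[x_1,\dots,x_N]\in\mathbb R^{d\times N}$, one seeks a rotation $R$ for which the largest absolute entry $F(R)=\|RX\|_\infty$ is small.

ThinQuant, due to Makni, Lucas and Mazumder [3], makes this search cheap. It draws Gaussian vectors $g$ and retains activations that maximize $|\langle g,x_i\rangle|$. These are vertices of $K=\operatorname{conv}\{\pm x_i\}$. It then optimizes $R$ on their span and chooses $R$ at random on the orthogonal complement. The analysis in [3] shows that, when few probes are won by discarded activations, the retained ones approximate $F$ under a Haar rotation.

The selection has a second role that this analysis does not cover: it decides which subspace is learned and which is left to chance. This suggests a question.

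> *Do the activations exposed by Gaussian probes span a subspace that is nearly as good as the best one of comparable dimension?*

There is reason to expect so. For an ellipsoid $AB_2^d$, the exposed point is proportional to $AA^{\mathsf T}g$, and the procedure is a randomized range finder [4]. For general hulls we show that the answer is no, and we give a modification for which it is yes. Our **contributions** are as follows.

- **A criterion for the span.** The error caused by random completion is bounded below by the Gaussian width of the projected hull. It is bounded above by the same quantity plus a radius term that is cheap to reduce (Proposition 1).
- **Selecting edges.** EdgeProbe competes with the best subspace of every dimension $k$ at once. Its guarantee follows from a single determinant inequality and does not depend on $N$ or $d$ (Theorem 1).
- **Tight bounds for vertex probes.** In the worst case, independent probes need $e^{\Theta(k)}$ rounds and deflated probes need $\Theta(k^2/\log k)$ rounds to do what EdgeProbe does in $6k$. We also determine the dependence on $N$ (Theorem 2).

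## 2 Related work

**Selection by random directions.** ThinQuant takes its probing rule from Damle and Sun [5]. Projecting out the selected points after each probe is the selection step of vertex component analysis [6]. Those two methods are designed to recover extreme points. We know of no earlier bound on the Gaussian width that they leave. Our upper bound for the deflated rule uses a Cauchy–Schwarz step modeled on the analysis of Thompson sampling by Russo and Van Roy [7].

**Column subset selection.** For the Frobenius norm of the residual, adaptive sampling and randomly pivoted Cholesky are nearly optimal [8, 9, 10]. For the largest residual norm, there are guarantees for greedy pivoting [11] and determinant-maximizing designs [12]. Converting a bound on the largest norm into one on the width can lose a factor of order $\sqrt\nu$. Theorem 2 shows that both greedy and random pivoting can need exponentially many rounds to reduce the width. Bounding a product of successive errors through a determinant is an idea we take from [11].

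The residual width is also the expected uniform error in predicting a Gaussian process from some of its values. The comparison of such values with arbitrary linear measurements is raised in [13, Section 4]. Our subject is the performance of specific probing rules.

**Edges and mean width.** The mean width of a polytope is a sum of edge lengths weighted by external angles [14]. Lemma 1 is a matrix form of this formula, and a smoothed version appears in interpolation proofs of the Sudakov–Fernique inequality [15]. We prove it using the parametric simplex path of Gass and Saaty [16]. What is new here is the use of these weights as a pivot distribution.

## 3 Method

Let $g\sim\mathcal N(0,I_d)$. For a symmetric polytope $L$, write
$$h_L(v)=\max_{y\in L}\langle v,y\rangle,\qquad w(L)=\mathbb E\,h_L(g),\qquad \operatorname{rad}(L)=\max_{y\in L}\|y\|.$$
For a subspace $\mathcal U$, let $P_{\mathcal U}$ and $P_{\mathcal U}^\perp$ be the orthogonal projections onto $\mathcal U$ and its complement. Define
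$$W(\mathcal U)=w(P_{\mathcal U}^\perp K),\qquad \mathrm{opt}_k=\min_{\dim\mathcal S\le k}W(\mathcal S),\qquad \nu=\min\{k,\log 2N\}.$$
Throughout, $\mathcal S$ denotes a minimizer and $c,C$ denote positive absolute constants. Activations may repeat.

We use four standard facts; see [17] for the last two.

- **(F1)** The map $T\mapsto w(TL)$ is a seminorm. If $T^{\mathsf T}T\preceq D^{\mathsf T}D$, then $w(TL)\le w(DL)$ by Jensen's inequality.
- **(F2)** $\operatorname{rad}(L)\le\sqrt{\pi/2}\,w(L)$.
- **(F3)** If $f$ is $\sigma$-Lipschitz, then $f(g)-\mathbb Ef(g)$ is subgaussian with variance proxy $\sigma^2$. The expected maximum of $n$ such centered variables, independent or not, is at most $\sigma\sqrt{2\log n}$.
- **(F4)** (Sudakov) If $L$ contains $n$ points at mutual distances at least $\delta$, then $\delta\sqrt{\log n}\le Cw(L)$.

### 3.1 Measuring a calibration subspace

**Random completion.** Let $\mathcal U$ have dimension $r\le d-2$ and orthonormal basis $Q$. Let $V\in\mathbb R^{d\times r}$ be any learned matrix with orthonormal columns. Extend both to orthogonal matrices $[Q\ Q_\perp]$ and $[V\ V_\perp]$, and set
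$$R=VQ^{\mathsf T}+V_\perp OQ_\perp^{\mathsf T},\qquad O\sim\operatorname{Haar}(\mathrm O(d-r)).$$
If necessary, negating one row makes $\det R=1$ without changing $F(R)$.

**Proposition 1 (Completion error).** *Let $a=\|VQ^{\mathsf T}X\|_\infty$. Then*
$$\max\Big\{a,\frac{W(\mathcal U)}{\sqrt d}\Big\}\le\mathbb E F(R)\le a+\frac{W(\mathcal U)+\operatorname{rad}(P_{\mathcal U}^\perp K)\sqrt{2\log d}}{\sqrt{d-r-1}}.$$

*Proof.* Put $\Delta=\mathbb E\|V_\perp OQ_\perp^{\mathsf T}X\|_\infty$ and $n=d-r$. Since $O$ and $-O$ have the same law, $\max\{a,\Delta\}\le\mathbb EF(R)\le a+\Delta$.

Row $j$ of $V_\perp OQ_\perp^{\mathsf T}$ equals $c_j\omega_j$, where $\omega_j$ is uniform on the unit sphere of $\mathcal U^\perp$. The numbers $c_j\in[0,1]$ are deterministic and satisfy $\sum_jc_j^2=n$. Thus $\Delta=\mathbb E\max_jc_jh_K(\omega_j)$.

Let $\xi$ be an independent $\chi_n$ variable, so $\sqrt{n-1}\le\mathbb E\xi\le\sqrt n$. Each $\xi\omega_j$ is standard Gaussian on $\mathcal U^\perp$, and $\Delta\,\mathbb E\xi=\mathbb E\max_jc_jh_K(\xi\omega_j)$. The lower bound follows by keeping one row with $c_j^2\ge n/d$. The upper bound follows from (F3). ∎

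**The radius term.** Add to $\mathcal U$ an activation with the largest residual norm, and repeat this $j$ times. In $P_{\mathcal U}^\perp K$, the chosen points and the origin are separated by at least the final residual radius. By (F4), that radius is at most $CW(\mathcal U)/\sqrt{\log(j+1)}$. Hence $\lceil d^{1/4}\rceil$ extra activations reduce the radius term to $O(W(\mathcal U))$. We therefore concentrate on the width.

### 3.2 Selecting edges of the hull

**A geometric view.** Suppose that each activation is the sum of a short vector from an important subspace and one of many long, unrelated vectors. A selected vertex then reveals little about the subspace. Adjacent vertices, however, may share their long component, in which case their difference lies exactly in the subspace. We look for a distribution on edges that finds such differences whenever they account for much of the width.

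**Selection algorithm.** A generic linear function on a hyperplane section of a polytope is maximized where the hyperplane crosses an edge. Algorithm 1 uses a random section and a random linear function. Here $\varphi$ is the standard Gaussian density.

> **Algorithm 1: EdgeProbe**
>
> Set $\mathcal U_0=\{0\}$. For $t=0,\dots,m-1$:
>
> 1. Set $P_t=P_{\mathcal U_t}^\perp$ and $K_t=P_tK$. If $K_t=\{0\}$, keep the span unchanged from now on.
> 2. Draw $v$ with density proportional to $h_{K_t}(v)\varphi(v)$. Draw $\zeta$ uniformly from $(-h_{K_t}(v),h_{K_t}(v))$.
> 3. Draw an independent standard Gaussian $g$. Maximize $\langle g,y\rangle$ over $\{y\in K_t:\langle v,y\rangle=\zeta\}$.
> 4. The maximizer lies on an edge with endpoints of the form $\pm P_tx_i$ and $\pm P_tx_j$. Select $x_i$ and $x_j$, and set $\mathcal U_{t+1}=\mathcal U_t+\operatorname{span}(x_i,x_j)$.

**Interpretation of the algorithm.** The direction of the sampled edge has an explicit second moment. In particular, it tends to lie close to any subspace whose removal would substantially reduce the width.

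**Lemma 1 (Edge identity).** *Apply steps 2 and 3 to a symmetric polytope $L\ne\{0\}$, counting a segment as its own edge. Almost surely the maximizer is unique and lies in the relative interior of an edge. Let $u$ be a unit vector along that edge. Then*
$$w(L)\,\mathbb E[uu^{\mathsf T}]=\mathbb E[y(g)g^{\mathsf T}],\tag{1}$$
*where $y(g)$ maximizes $\langle g,\cdot\rangle$ over $L$. Consequently, for every $d\times d$ matrix $T$,*
$$w(L)\,\mathbb E[u^{\mathsf T}Tu]\le w(TL).\tag{2}$$

*Proof.* First take $v$ and $g$ to be independent standard Gaussians. Almost surely, $\langle v,\cdot\rangle$ separates the vertices, and $y\mapsto(\langle v,y\rangle,\langle g,y\rangle)$ is injective on every two-dimensional face. The second property implies that, for every real $\gamma$, the face maximizing $\langle g+\gamma v,\cdot\rangle$ is a vertex or an edge.

The function $\gamma\mapsto h_L(g+\gamma v)$ is convex and piecewise linear. Each linear piece corresponds to one vertex. Each breakpoint corresponds to the edge joining two consecutive such vertices. These edges form a path from $-y(v)$ to $y(v)$ along which $\langle v,\cdot\rangle$ strictly increases.

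For $|\zeta|<h_L(v)$, the path meets the hyperplane $\langle v,y\rangle=\zeta$ exactly once. The crossing point is the unique maximizer in step 3, because $\langle g,y\rangle$ and $\langle g+\gamma v,y\rangle$ differ by a constant on the hyperplane. For almost every $\zeta$, it is not a vertex.

For an edge $e$, fix a difference $z_e$ of its endpoints and put $u_e=z_e/\|z_e\|$. Let $\mathbf 1_e$ indicate that $e$ is on the path. In the algorithm, $(v,\zeta)$ has density $\varphi(v)\mathbf 1\{|\zeta|<h_L(v)\}/(2w(L))$. Integrating over $\zeta$ gives
$$\Pr[e\text{ is selected}]=\frac{\mathbb E\big[\mathbf 1_e|\langle v,z_e\rangle|\big]}{2w(L)},\tag{3}$$
where the expectation is over standard Gaussian $v$ and $g$. Summing the steps of the path gives
$$2y(v)=\sum_e\mathbf 1_e\operatorname{sgn}\langle v,z_e\rangle\,z_e.\tag{4}$$

Now reflect both $v$ and $g$ across $z_e^\perp$. This preserves their joint law. It also preserves $\mathbf 1_e$, since any vector whose maximizing face is $e$ lies in $z_e^\perp$ and is fixed. It reverses $\operatorname{sgn}\langle v,z_e\rangle$ and fixes the component of $v$ orthogonal to $z_e$. Therefore
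$$\mathbb E\big[\mathbf 1_e\operatorname{sgn}\langle v,z_e\rangle\,v\big]=\mathbb E\big[\mathbf 1_e|\langle v,u_e\rangle|\big]\,u_e.$$
Multiply (4) on the right by $v^{\mathsf T}$, take expectations, and use (3). This proves (1). Finally, (1) gives $w(L)\mathbb E[u^{\mathsf T}Tu]=\mathbb E\langle g,Ty(g)\rangle\le w(TL)$. ∎

**Cost.** Step 3 is a planar problem. It asks for the segment above $\zeta$ in the upper hull of the $2N$ points $\pm(\langle v,P_tx_i\rangle,\langle g,P_tx_i\rangle)$. Step 2 can be sampled exactly with $O(\sqrt{\log 2N})$ expected evaluations of $h_{K_t}$ (Appendix B). Including the update of the residuals, a round takes $O(Nd\sqrt{\log 2N}+N\log 2N)$ expected operations in real arithmetic.

### 3.3 A near-optimal calibration subspace

Write $w_t=W(\mathcal U_t)$. By (F1), this sequence is nonincreasing.

**Theorem 1 (Guarantee for EdgeProbe).** *For every $m\ge1$ and every symmetric matrix $0\prec D\preceq I$,*
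$$\mathbb E[w_0w_1\cdots w_{m-1}]\le\frac{w(DK)^m}{(\det D)^2}.\tag{5}$$
*In particular, for every $k\ge1$ and $\theta\in(0,1]$,*
$$\mathbb Ew_m\le(\mathbb Ew_m^m)^{1/m}\le\theta^{-2k/m}\big(\theta w_0+(1-\theta)\,\mathrm{opt}_k\big).\tag{6}$$
*If $\mathrm{opt}_k>0$ and $0<\varepsilon\le1$, then $\mathbb Ew_m\le(1+\varepsilon)\,\mathrm{opt}_k$ whenever*
$$m\ge Ck\Big(\frac1\varepsilon+\log\log\frac{3w_0}{\mathrm{opt}_k}\Big).$$

*Proof.* Let $Q_t$ be an orthonormal basis of $\mathcal U_t^\perp$, and define
$$G_t=Q_t^{\mathsf T}D^{-2}Q_t,\qquad \Phi_t=\det G_t,\qquad T_t=Q_tG_t^{-1}Q_t^{\mathsf T}.$$
An empty determinant equals $1$. Since $G_t\succeq I$, we have $\Phi_t\ge1$ and $0\preceq T_t\preceq I$. The matrix $D^{-1}T_tD^{-1}$ is the orthogonal projection onto the range of $D^{-1}Q_t$, so $T_t^2\preceq T_t\preceq D^2$. Also $T_tP_t=T_t$. By (F1),
$$w(T_tK_t)=w(T_tK)\le w(DK).\tag{7}$$

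By Cramer's rule, adding a unit vector $u\in\mathcal U_t^\perp$ to the span multiplies $\Phi_t$ by $u^{\mathsf T}T_tu\le1$. In particular, enlarging the span never increases this determinant. The direction $u_t$ of the selected edge lies in $\mathcal U_t^\perp\cap\mathcal U_{t+1}$, so $\Phi_{t+1}\le\Phi_t\,u_t^{\mathsf T}T_tu_t$.

Let $\mathbb E_t$ denote expectation given the first $t$ rounds. By (2) and (7),
$$w_t\,\mathbb E_t\Phi_{t+1}\le w(DK)\,\Phi_t.$$
This also holds when $w_t=0$. Iterating, and using $\Phi_m\ge1$ and $\Phi_0=(\det D)^{-2}$, proves (5).

For (6), take $D=\theta I+(1-\theta)P_{\mathcal S}^\perp$. Then $\det D\ge\theta^k$ and $w(DK)\le\theta w_0+(1-\theta)\,\mathrm{opt}_k$. Also $w_m^m\le w_0\cdots w_{m-1}$.

For the last claim, note that from round $t$ onward the algorithm is EdgeProbe applied to $K_t$. Projecting the subspace $P_t\mathcal S$ out of $K_t$ leaves width $W(\mathcal U_t+\mathcal S)\le\mathrm{opt}_k$. Applying (6) conditionally, we find that $\rho_t=\mathbb Ew_t/\mathrm{opt}_k$ satisfies
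$$\rho_{t+m}\le\theta^{-2k/m}(\theta\rho_t+1-\theta).\tag{8}$$

If $\rho_t\le\rho$ with $\rho\ge1$, then $\theta=1/\rho$ and $m=4k$ give $\rho_{t+4k}\le2\sqrt\rho$. By induction, $\rho_{4kj}\le4\rho_0^{2^{-j}}$. This is at most $8$ for $j=\lceil\log_2\log_2(2\rho_0)\rceil$.

Next suppose that $\rho_t\le1+\delta$ with $0<\delta\le7$. Take $\theta=1/4$ and $m=\lceil50k/\delta\rceil$. Since $\log\frac{1+\delta/2}{1+\delta/4}\ge\delta/18$, we obtain
$$\rho_{t+m}\le16^{k/m}(1+\delta/4)\le1+\delta/2.$$
Halving $\delta$ from $7$ until it is at most $\varepsilon$ takes $O(k/\varepsilon)$ rounds in total. ∎

The algorithm uses neither $k$ nor $\varepsilon$, so one sequence of selections serves all values of both. By Markov's inequality, $w_m$ exceeds $1+\eta$ times the right side of (6) with probability at most $(1+\eta)^{-m}$.

When $k$ is known, the dependence on $w_0$ can be removed.

**Proposition 2 (Activation budget).** *Let $0<\varepsilon\le1/4$.*

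*(a) Suppose that $\mathrm{opt}_k>0$. Start from $k$ linearly independent activations whose volume no single exchange increases by a factor greater than $2$. Then EdgeProbe reaches expected width at most $(1+\varepsilon)\,\mathrm{opt}_k$ with $O(k/\varepsilon+k\log\log 3k)$ activations in total.*

*(b) For every $k\ge k_0(\varepsilon)$, there is an instance on which every selection of at most $k/(8\varepsilon)$ activations leaves width greater than $(1+\varepsilon)\,\mathrm{opt}_k$.*

The starting set in (a) is computed by strong rank-revealing QR [18]. The proof is in Appendix B.

## 4 Comparison with other selection rules

**Baselines.** Each of the following rules starts from $\mathcal U_0=\{0\}$ and adds one activation per round. The probing rules draw a fresh $g$ each time.

- *Plain probes* maximize $|\langle g,x_i\rangle|$. This is the rule of [3] with every winner retained. Keeping only the most frequent winners can only increase $W$.
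- *Deflated probes* maximize $|\langle g,P_tx_i\rangle|$.
- *Greedy pivoting* maximizes $\|P_tx_i\|$.
- *Random pivoting* samples $i$ with probability proportional to $\|P_tx_i\|^2$.

**Evaluation.** The *halving time* $\tau(k,N)$ of a rule is the least $m$ such that
$$\mathbb Ew_m\le\mathrm{opt}_k+\tfrac12w_0\tag{9}$$
for every collection of at most $N$ activations, in every dimension.

**Theorem 2 (Halving times).** *For all $N\ge k\ge2$, the following bounds hold.*

| Rule | Halving time |
|---|---|
| Greedy or random pivoting | $\tau\ge ce^{c\nu}$ |
| Plain probes | $ce^{c\nu}\le\tau\le e^{C\nu}$ |
| Deflated probes | $ck\nu/\log k\le\tau\le Ck\nu/\log k$ |
| EdgeProbe | $k/4\le\tau\le6k$ |

The proof is in Appendix A. The two vertex-probing rules are slow for different reasons.

Plain probes fail because one part of the hull can hide another of comparable width. On the hard instance, the visible part wins all but an exponentially small fraction of probes, yet its span misses more than half of the width. A small miss probability in the sense of [3] therefore does not certify the span.

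Deflation removes this obstruction, but each vertex may still point almost entirely outside the best subspace. Sudakov's inequality limits how often that can happen, which accounts for the factor $\log k$.

## 5 Conclusions and Limitations

Gaussian-exposed vertices can represent the calibration objective accurately while spanning a poor subspace for thin rotation learning. Deflation reduces the worst-case number of probes from exponential in $k$ to $\Theta(k^2/\log k)$. Deflation together with edge selection reduces it to $\Theta(k)$.

**Limitations.** The results are worst-case bounds, and we report no experiments on language models. When $N$ is polynomial in $k$, the halving times of deflated probes and EdgeProbe have the same order. Both rules need repeated passes over the activations, whereas plain probes need one.

Proposition 1 assumes Haar completion, while [3] uses a randomized Hadamard matrix. Our guarantees concern the completion error and do not bound the learned term $\|VQ^{\mathsf T}X\|_\infty$. We have not determined whether the iterated logarithm in Theorem 1 is necessary for EdgeProbe.

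## A Proof of Theorem 2

We first record two estimates. If $z_1,\dots,z_N$ have norm at most $1$ and lie in a subspace of dimension at most $k$, then
$$\mathbb E\max_i\langle g,z_i\rangle^2\le4\nu.\tag{10}$$
Indeed, the left side is at most $k$. It is also at most $4\log(\sqrt2N)$, because $\mathbb Ee^{\langle g,z_i\rangle^2/4}\le\sqrt2$.

For any subspace $\mathcal U$, we have $P_{\mathcal U}^\perp=P_{\mathcal U+\mathcal S}^\perp+P_{\mathcal S'}$, where $\mathcal S'=P_{\mathcal U}^\perp\mathcal S$. Thus (F1) and (10) give
$$W(\mathcal U)\le\mathrm{opt}_k+2\sqrt\nu\,\operatorname{rad}(P_{\mathcal U}^\perp K).\tag{11}$$

### A.1 EdgeProbe and a universal lower bound

Taking $\theta=1/3$ and $m=6k$ in (6) gives (9), since $3^{1/3}<3/2$.

For the activations $e_1,\dots,e_k$, we have $\mathrm{opt}_k=0$. Selecting $j$ of them leaves width at least $(1-j/k)w_0$, because the location of the largest $|g_i|$ is uniform and independent of its value. Hence $\tau\ge k/4$ for EdgeProbe and $\tau\ge k/2$ for the other rules. By adjusting $c$, it now suffices to prove the exponential lower bounds for large $\nu$.

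### A.2 Plain probes

**Upper bound.** Let $x(g)$ be the almost surely unique maximizer of $\langle g,\cdot\rangle$ over $K$, and let $H=\operatorname{rad}(K)$. For probes $g_1,\dots,g_m$ with $m\ge2$, put
$$\Sigma=\mathbb E[x(g)x(g)^{\mathsf T}],\qquad \eta=\Big\|\Sigma-\frac1m\sum_{t=1}^mx(g_t)x(g_t)^{\mathsf T}\Big\|_F.$$
Independence gives $\mathbb E\eta^2\le H^4/m$.

Condition on the probes and take a unit vector $u\perp\mathcal U_m$. Then $u^{\mathsf T}\Sigma u\le\eta$. For $\alpha>0$, Jensen's inequality, a change of Gaussian measure and Cauchy–Schwarz give
$$\begin{aligned}\alpha h_K(u)&\le\mathbb E_gh_K(g+\alpha u)\le w_0+\alpha\,\mathbb E_g\langle u,x(g+\alpha u)\rangle\\&=w_0+\alpha\,\mathbb E_g\big[e^{\alpha\langle g,u\rangle-\alpha^2/2}\langle u,x(g)\rangle\big]\le w_0+\alpha e^{\alpha^2/2}\sqrt\eta.\end{aligned}$$
Maximize over $u$, set $\alpha^2=\frac14\log m$, and average over the probes. Using (F2),
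$$\mathbb E\operatorname{rad}(K_m)\le\frac{2w_0}{\sqrt{\log m}}+Hm^{-1/8}\le\frac{Cw_0}{\sqrt{\log m}}.$$
By (11), $\mathbb Ew_m\le\mathrm{opt}_k+Cw_0\sqrt{\nu/\log m}$. This proves $\tau\le e^{C\nu}$.

**Lower bound.** Let $s=\lfloor\nu/4\rfloor$ and $\mu=s\sqrt{2/\pi}$. In $\mathbb R^s\oplus\mathbb R^s$, take the vertices of the two cubes $\{\pm1\}^s\times\{0\}$ and $\{0\}\times\{\pm\frac34\}^s$. There are $2^{s+1}\le N$ of them, and $\mathrm{opt}_k=0$.

Write $g=(g',g'')$ and $Z=\frac34\|g''\|_1-\|g'\|_1$. The second cube wins a probe only if $Z\ge0$. The variable $Z$ has mean $-\mu/4$ and Lipschitz constant $\frac54\sqrt s$. By (F3), for large $s$,
$$\Pr[Z\ge0]\le e^{-s/(25\pi)},\qquad w_0=\mu+\mathbb EZ_+\le\mu+\tfrac54\sqrt s\le\tfrac54\mu.$$
If $m\le\frac18e^{s/(25\pi)}$, then with probability at least $7/8$ the second cube is never selected. In that event $w_m\ge\frac34\mu$. Hence $\mathbb Ew_m\ge\frac{21}{32}\mu>\frac12w_0$, so (9) fails.

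### A.3 Deflated probes

**Upper bound.** Put $\Pi=P_{\mathcal S}$, $M_t=P_t\Pi$ and $B_t=P_t(I-\Pi)P_t$. Then $\|B_t\|\le1$ and $B_t\Pi=M_t-M_tM_t^{\mathsf T}M_t$. Therefore
$$\|B_t\Pi\|\le\max_{0\le\sigma\le1}\sigma(1-\sigma^2)<\tfrac25.$$
Writing $B_t=B_t(I-\Pi)+B_t\Pi$ and using (F1) gives $w(B_tK)\le\mathrm{opt}_k+\frac25w_0$.

Let $x$ be the activation chosen at step $t$, signed so that $y_t=P_tx$ satisfies $\langle g,y_t\rangle=h_{K_t}(g)$. Then
$$h_{K_t}(g)=\langle g,B_tx\rangle+\langle g,P_t\Pi y_t\rangle.$$
Let $z_i$ be $P_t\Pi P_tx_i$ normalized to unit length, or zero if this vector vanishes. The $z_i$ lie in $P_t\mathcal S$ and do not depend on $g$. The last term above is at most $\|\Pi y_t\|\max_i|\langle g,z_i\rangle|$. By Cauchy–Schwarz and (10),
$$w_t\le\mathrm{opt}_k+\tfrac25w_0+2\sqrt{\nu\,\mathbb E_t\|\Pi y_t\|^2}.$$
Averaging over $t<m$ and applying Jensen's inequality gives
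$$\mathbb Ew_m\le\mathrm{opt}_k+\tfrac25w_0+2\Big(\frac\nu m\,\mathbb E\sum_{t<m}\|\Pi y_t\|^2\Big)^{1/2}.\tag{12}$$

The nonzero $y_t$ are mutually orthogonal. Thus the ratios $\|\Pi y_t\|^2/\|y_t\|^2$ lie in $[0,1]$ and sum to at most $k$. It follows that $\sum_t\|\Pi y_t\|^2$ is at most the sum of the $k$ largest values of $\|y_t\|^2$.

If $j$ of the $y_t$ have norm at least $\delta$, the corresponding activations and the origin are $\delta$-separated. By (F4), the $j$th largest value is therefore at most $Cw_0^2/\log(j+1)$. Summing over $j\le k$ gives
$$\sum_{t<m}\|\Pi y_t\|^2\le\frac{Ckw_0^2}{\log k}.$$
Substituting into (12) proves (9) for $m\ge Ck\nu/\log k$.

**Lower bound.** Since $\tau\ge k/2$, we may assume that $\nu\ge C_0\log k$ for a large constant $C_0$. Set
$$s=\lfloor\nu/2\rfloor,\quad b=\lfloor k/s\rfloor,\quad n=k^5,\quad\beta=\sqrt{2\log2n},\quad\mu=\sqrt{2s/\pi},\quad\lambda=20\beta/\mu.$$
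Then $k/2\le bs\le k$ and $1/k\le\lambda^2\le C(\log k)/\nu$.

Work in $\mathbb R^n\oplus(\mathbb R^s)^b$, and let $\Pi$ now denote the projection onto the second summand. Place a copy of $\{\pm s^{-1/2}\}^s$ in each of its $b$ blocks, and let $\mathcal C$ be the union of these copies. The activations are
$$e_i+\lambda a,\qquad i\in[n],\ a\in\mathcal C.$$
We call $i$ the *label* of the activation. There are at most $k^62^s\le N$ activations, and $K=B_1^n+\lambda\operatorname{conv}\mathcal C$, where $B_1^n=\operatorname{conv}\{\pm e_i\}$.

Each cube has width $\mu$. By (F3), $w(\operatorname{conv}\mathcal C)\le\mu+\sqrt{2\log k}\le\frac54\mu$. Thus $\mathrm{opt}_k\le\beta$ and $w_0\le26\beta$, so the right side of (9) is at most $14\beta$.

Let $m\le k/(20\lambda^2)$, which implies $m\le k^2/20$. We first show that the selected labels are probably distinct. Because $\mathcal C$ is symmetric, the label chosen at step $t$ maximizes $|\langle g,P_te_i\rangle|$. An unused label has $P_te_i=e_i$. For a used label $j$, the vector $P_te_j$ has norm at most $1$ and is orthogonal to every unused $e_i$. Hence $j$ wins with probability at most $1/(n-t+1)$. The probability of any repetition is at most $m^2/(n-m)\le1/10$.

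Suppose that the labels are distinct, and let $Y$ have the selected activations as columns. Then $Y^{\mathsf T}Y\succeq I$, so $P_{\mathcal U_m}\preceq YY^{\mathsf T}$ and
$$\operatorname{tr}(\Pi P_{\mathcal U_m})\le m\lambda^2\le bs/10.$$
Some block, with coordinate basis $f_1,\dots,f_s$, therefore has $\sum_j\|P_mf_j\|^2\ge0.9s$. The hull $K$ contains $\lambda$ times the cube of that block, so
$$w_m\ge\lambda\sqrt{\frac2{\pi s}}\sum_{j=1}^s\|P_mf_j\|\ge0.9\lambda\mu=18\beta.$$
Thus $\mathbb Ew_m\ge16.2\beta$, and (9) fails. We conclude that $\tau>k/(20\lambda^2)\ge ck\nu/\log k$.

### A.4 Greedy and random pivoting

Let $s=\lfloor\nu/4\rfloor$, $\mu=\sqrt{2s/\pi}$ and $n=\lfloor\frac12e^{s/1000}\rfloor$. Take the points $\{\pm s^{-1/2}\}^s$. In an orthogonal space, take $2e_1,\dots,2e_n$, each repeated $n2^{s+1}$ times. There are at most $N$ activations in total.

We have $\mathrm{opt}_k\le2\sqrt{2\log2n}\le\mu/8$ and $w_0\le9\mu/8$. The right side of (9) is therefore at most $11\mu/16$.

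Greedy pivoting selects no cube vertex in its first $n$ rounds. Random pivoting selects one with probability at most $1/(8n)$ in each of these rounds. For both rules $\mathbb Ew_n\ge7\mu/8$, so $\tau>n$. ∎

## B Proof of Proposition 2 and implementation

**Warm start.** Let $I$ index the starting activations and let $\mathcal U$ be their span. Put $\delta=\operatorname{rad}(P_{\mathcal S}^\perp K)$, so $\delta\le\sqrt{\pi/2}\,\mathrm{opt}_k$ by (F2).

Take $x_j\notin\mathcal U$ and set $J=I\cup\{j\}$. The span of these $k+1$ vectors contains a nonzero $z=\sum_{i\in J}c_ix_i$ orthogonal to $\mathcal S$. Normalize so that $\max_i|c_i|=|c_l|=1$. Then
$$(k+1)\delta\ge\|z\|\ge\frac{\operatorname{vol}(J)}{\operatorname{vol}(J\setminus\{l\})}\ge\frac{\operatorname{vol}(J)}{2\operatorname{vol}(I)}=\tfrac12\operatorname{dist}(x_j,\mathcal U).$$
By (11), $W(\mathcal U)\le Ck^{3/2}\,\mathrm{opt}_k$. The recursion (8) holds from any starting span. Running it with $\rho_0\le Ck^{3/2}$ proves (a).

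**Necessity of $k/\varepsilon$ activations.** Let $p=\lfloor1/(4\varepsilon)\rfloor\ge1/(8\varepsilon)$. In each of $k$ orthogonal copies of $\mathbb R\oplus\mathbb R^p$, take the $p+1$ points $(1,\sigma_j)$. Here the $\sigma_j$ are the unit vertices of a centered regular simplex. Projecting out the first coordinate of every block shows that $\mathrm{opt}_k\le\sqrt{2\log(2k(p+1))}$.

The Gram matrix $G$ of a block has eigenvalue $p+1$ on the constant vector and eigenvalue $(p+1)/p$ on its complement. The squared distance of each point from the span of the others is therefore
$$\frac1{(G^{-1})_{jj}}=\frac{(p+1)^2}{p^2+1}\ge1+\frac1p\ge1+4\varepsilon.$$
A selection of at most $pk$ points leaves at least $k/(p+1)$ blocks incomplete. The residual hull then contains that many orthogonal vectors of squared norm at least $1+4\varepsilon$. As $k\to\infty$, its width is at least $(1-o(1))\sqrt{1+4\varepsilon}\sqrt{2\log k}$. Since $\sqrt{1+4\varepsilon}>1+\varepsilon$, this proves (b). ∎

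**Sampling the hyperplane.** Write $y_i=P_tx_i$, $H=\max_i\|y_i\|$ and $\beta=H\sqrt{2\log2N}$, and discard the zero $y_i$. Then
$$h_{K_t}(v)\le\bar h(v):=\beta+\sum_i|\langle v,y_i\rangle|\,\mathbf 1\{|\langle v,y_i\rangle|>\beta\}.$$
The measure $\bar h\varphi$ is an explicit mixture. The first component is standard Gaussian and has mass $\beta$. Component $i$ has mass
$$\sqrt{2/\pi}\,\|y_i\|\,e^{-\beta^2/(2\|y_i\|^2)}\le\frac H{2N}.$$
Under this component, the coordinate along $y_i$ is $\pm(\beta^2/\|y_i\|^2+2\xi)^{1/2}$, with a uniform sign and $\xi$ standard exponential. The remaining coordinates are independent standard Gaussians.

Draw $v$ from the normalized mixture and accept it with probability $h_{K_t}(v)/\bar h(v)$. The accepted vector has the density required in step 2. By (F2), the expected number of trials is at most $(\beta+H/2)/w(K_t)=O(\sqrt{\log2N})$.
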